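\documentclass[a4paper]{article}
\usepackage{charter}
\usepackage{fullpage}
\usepackage[american]{babel}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\lcm}{\mathrm{lcm}}

\title{Gang scheduling of rigid real-time jobs with speedup $2-1/m$,\\ and the cost of predictability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much speed an on-line scheduler needs to meet the deadlines of every feasible set of rigid parallel (gang) jobs on $m$ identical processors, when preemption and migration are free. We show that Gang EDF needs speed $m$, and that the predictable Gang FTP schedulers of Goossens and Berten need at least as much. Our main result is that, for integer release times and deadlines, speed $2-1/m$ suffices once Gang EDF is forbidden to run a job ahead of a fixed pace. This is the classical bound for \emph{sequential} jobs. For every $m$ it is optimal among deterministic schedulers that do not know execution times. The same speed is achieved predictably if worst-case execution times are given. If they are not, we obtain a predictable time-sharing scheduler with speedup $(3+\sqrt5)/2$. As $m\to\infty$, this constant is optimal among all memoryless schedulers with EDF priorities, predictable or not.
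\end{abstract}

\section{Introduction}\label{sec:intro}
We study hard real-time jobs that occupy a prescribed number of processors whenever they run. Priority-driven schedulers have two difficulties with such jobs. They leave processors unused while a wide job waits. They are also not \emph{predictable}: the early completion of one job may delay another. Goossens and Berten~\cite{GB} exhibited the second difficulty and proposed four predictable classes of Gang Fixed Task Priority (FTP) schedulers. They observed that predictability may be obtained at the expense of processor utilization. We quantify both losses by the processor speed needed to schedule every feasible workload.

\paragraph{Related Work.}
For sequential jobs, global Earliest Deadline First (EDF) is predictable~\cite{HL} and has speedup factor $2-1/m$~\cite{PSTW}. For rigid jobs, Kato and Ishikawa~\cite{KI} studied Gang EDF (see also the comments in~\cite{RGK}). Sufficient schedulability tests are now available for global~\cite{DL,LLL}, stationary~\cite{UGBC} and strictly partitioned~\cite{SKC} gang scheduling. Goossens and Richard~\cite{GR} schedule periodic rigid tasks optimally when deadlines equal periods. Johannes~\cite{Joh} proves a factor $2$ for the makespan of rigid jobs with release times and no individual deadlines. Bhuiyan et al.~\cite{BYASGG} state a speedup bound of $2$ for Gang EDF itself. In our model, where a job may require all the processors, that bound fails; Section~\ref{sec:speedup} begins with a four-processor counterexample. We know of no other constant speedup bound for rigid jobs with arbitrary widths and deadlines.

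We borrow several ideas. Comparing the progress of a job with a straight line is the basis of Pfair scheduling~\cite{BCPV} and of the yardstick schedule of Lam and To~\cite{LT}. Our demand condition is the forced-forward demand of Baruah et al.~\cite{BBMS}, and Lemma~\ref{lem:test} is the usual argument for sequential EDF~\cite{PSTW,BBMS}. The idling technique and the periodicity argument come from~\cite{GB}.

\paragraph{This Research.}
We assume that preemption and migration are free and may occur at any instant. Release times and deadlines are integers unless stated otherwise.
\begin{itemize}
\item Gang EDF, Gang FTP and the four classes of~\cite{GB} need speed at least $m$. This holds for synchronous periodic tasks whose deadlines equal their periods, and for every choice of task priorities (Theorem~\ref{thm:neg}).
\item \emph{Paced Gang EDF} needs only speed $2-1/m$ (Theorem~\ref{thm:main}). It uses no information about execution times, and no deterministic scheduler with that restriction does better. The guarantee even covers workloads that are feasible only when the threads of a job may run independently. For those workloads the factor is optimal also among off-line schedulers (Theorem~\ref{thm:opt}).
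\item A variant for arbitrary real release times and deadlines needs speed $2-1/m+O(\varepsilon)$ and only $O(\varepsilon^{-1}\log\varepsilon^{-1})$ scheduling events per job (Theorem~\ref{thm:promote}). Pacing also gives speedup below $3.17$ for moldable jobs with known execution times (Corollary~\ref{cor:mold}), the model left for future work in~\cite{GB}.
\item Predictability costs no additional speed when worst-case execution times are given (Corollary~\ref{cor:idle}). Without them, a predictable memoryless time-sharing scheduler has speedup at most $(3+\sqrt5)/2$ with EDF priorities and at most $3+\sqrt5$ with Deadline Monotonic priorities (Theorem~\ref{thm:golden}). As $m\to\infty$, the first constant is optimal among all memoryless schedulers with EDF priorities (Theorem~\ref{thm:goldenlb}). With fixed task priorities, both predictable schedulers have an exact test for constrained-deadline periodic tasks (Corollary~\ref{cor:exact}).
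\end{itemize}

\paragraph{Paper Organization.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:speedup} determines the speed needed for gang scheduling, and Section~\ref{sec:predict} adds the requirement of predictability. Section~\ref{sec:exact} derives the exact test. Section~\ref{sec:conclusion} lists what remains open.

\section{Model and Definitions}\label{sec:model}
\subsection{Task and Job Model}
The platform has $m\ge2$ identical processors. A \emph{rigid job} $J_j=(r_j,v_j,e_j,d_j)$ has a release time $r_j\ge0$, a width $v_j\in\{1,\dots,m\}$, a real execution requirement $e_j>0$ and a deadline $d_j>r_j$. Except in Section~\ref{sec:promote}, $r_j$ and $d_j$ are integers. Finitely many jobs are released in any bounded interval. Time is continuous, and an interval $[t,t+1)$ with $t$ an integer is called a \emph{slot}. We write $(a)^+\equals\max\{a,0\}$.

At speed $s$, job $J_j$ must run on $v_j$ processors simultaneously for a total time $c_j\equals e_j/s$ within $[r_j,d_j)$. Let $p_j(t)$ be the time for which it has run before $t$. The job is \emph{active} from its release until its completion. The work done on a set $K$ of jobs during $[u,t)$ is
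\[ W_K(u,t)\equals\sum_{J_j\in K}v_j\bigl(p_j(t)-p_j(u)\bigr). \]

A \emph{periodic task} $\tau_i=(O_i,v_i,C_i,D_i,T_i)$ releases jobs at times $O_i,O_i+T_i,\dots$. Each has width $v_i$, requirement at most $C_i$ and relative deadline $D_i\le T_i$. For a \emph{sporadic} task, consecutive releases are at least $T_i$ apart.

\begin{definition}[Feasible and thread-feasible]
A set of jobs is \emph{feasible} if some schedule meets all its deadlines at speed $1$. It is \emph{thread-feasible} if it becomes feasible when every $J_j$ is replaced by $v_j$ independent jobs $(r_j,1,e_j,d_j)$, called its threads.
\end{definition}

Every feasible set is thread-feasible. A thread-feasible set satisfies $e_j\le d_j-r_j$ and
\begin{equation}\label{eq:demand}
\sum_{j:\,d_j\le d}v_j\bigl(e_j-(u-r_j)^+\bigr)^+\le m(d-u)\qquad\text{for all real }u<d.
\end{equation}
Indeed, a thread of $J_j$ runs for at most $(u-r_j)^+$ before $u$, and must do the rest in $[u,d)$. We also use McNaughton's rule~\cite{McN}: jobs of width $1$ with a common window of length $h$ are feasible if each requirement is at most $h$ and their sum is at most $mh$.

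\subsection{Priority Assignment and Schedulers}
A \emph{Fixed Job Priority} (FJP) assignment is a total order on the jobs. EDF orders them by $d_j$, and Deadline Monotonic (DM) by $d_j-r_j$. An FTP assignment orders them by task, and by release time within a task. Ties are broken in a fixed way that does not depend on execution requirements. A \emph{prefix} is a set of jobs that contains, with each of its jobs, all jobs of higher priority.

\begin{definition}[Gang FJP~\cite{GB}]
Gang FJP scans the active jobs by decreasing priority and runs each job that fits on the processors still free. \emph{Limited} Gang FJP stops the scan at the first job that does not fit.
\end{definition}

Besides Limited Gang FTP, the predictable classes of~\cite{GB} are Parallelism Monotonic, Idling and Limited Slack Reclaiming. The first is Gang FTP with particular priorities. The other two coincide with Gang FTP when every job uses its worst-case requirement.

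\begin{definition}[Non-clairvoyance and speedup]
A scheduler is \emph{non-clairvoyant} if it learns $r_j,v_j,d_j$ at time $r_j$, and learns about $e_j$ only by observing when $J_j$ completes. The \emph{speedup factor} of a scheduler is the infimum of the speeds at which it meets all deadlines of all feasible job sets.
\end{definition}

\begin{definition}[Predictability]
A scheduler is \emph{predictable} if decreasing actual execution requirements, with all other data unchanged, never delays the start or the completion of a job.
\end{definition}

\section{Speedup of Gang Scheduling}\label{sec:speedup}
Take $m=4$ and four tasks of width $1$ with $C=2$, $D=T=4$ and offsets $0,1,2,3$. Add the task $(0,4,20,40,40)$. This system is feasible: run the four narrow tasks in the first half of each slot and the wide task in the second half. Now apply Gang EDF at speed $2$. Each narrow job runs alone for one time unit, and the next one arrives as it completes. The wide job cannot start before time $36$. It needs $10$ time units, so it misses its deadline.

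The same effect rules out every speed below $m$, and fixed task priorities do not help.

\begin{theorem}\label{thm:neg}
Let $1\le s<m$. There is a feasible periodic system with integer parameters, $O_i=0$ and $D_i=T_i$ that has the following property. At speed $s$, when every job uses its worst-case requirement, a deadline is missed by Gang EDF, and by Gang FTP (limited or not) under every priority assignment.
\end{theorem}
\begin{proof}
Fix $\rho\in(s,m)$ and integers $N>m$ and $Q$ with $(N-m)\rho>Ns$ and $(1-\rho/m)Q\ge3s$. Put $k=N-m$. Choose $\eta\in(0,1)$ with $\rho/(Ns)>1/k+2Q\eta$. For large $T$, the prime number theorem provides distinct primes $T_1,\dots,T_N\in[T,(1+\eta)T]$ and a prime $T_0\in[QT,2QT]$. These are the periods. The narrow tasks $\tau_1,\dots,\tau_N$ have width $1$ and requirement $C=\lfloor\rho T/N\rfloor$. Task $\tau_0$ has width $m$ and requirement $C_0=\lfloor(1-\rho/m)T_0\rfloor$. Put $\theta=C/s$. For large $T$,
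\[ \theta>T/k+2Q\eta T+1\qquad\text{and}\qquad C_0/s>2T. \]
The system is feasible. In each slot, give $\tau_0$ time $1-\rho/m$, and use McNaughton's rule to give each narrow task time $\rho/N$ in the rest of the slot. For FTP we distinguish two cases.
\begin{enumerate}
\item \emph{At least $m$ narrow tasks have lower priority than $\tau_0$.} No job is released in $(0,T)$, and $\tau_0$ is active throughout. The narrow jobs above $\tau_0$ run in batches of $m$, each of duration $\theta$. An incomplete last batch admits at most $m-1$ lower-priority jobs, and then $\tau_0$ takes the platform. Hence some narrow job has not started by time $T$. Its deadline is at most $T+\eta T<T+\theta$, and it is missed.
\item \emph{At least $k$ narrow tasks have higher priority than $\tau_0$.} Number $k$ of them $i=0,\dots,k-1$. By the Chinese remainder theorem, $\tau_0$ has a release time $t_0$ such that task number $i$ releases a job at $t_0+\lfloor iT/k\rfloor$. For $0\le l\le2Q$, let $a_{i+lk}$ be the release time of that task $l$ periods later. Then $-1<a_n-t_0-nT/k\le2Q\eta T$, so $a_{n+1}-a_n<\theta$. Also $a_0=t_0$ and $a_{2Qk}\ge t_0+T_0$. Each narrow job is active for at least $\theta$, so one of these jobs is active at every instant of $[t_0,t_0+T_0)$. The job of $\tau_0$ does not run in its window.
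\end{enumerate}
For EDF, apply the second case to any $k$ narrow tasks. Their jobs released before $t_0+T_0-2T$ have earlier deadlines than the job of $\tau_0$. That job therefore runs for at most $2T<C_0/s$ in its window.
\end{proof}

Our positive results rest on the following property: a job falls behind a fixed pace only if much high-priority work has been done.

\begin{definition}[Late jobs and efficient schedules]
Fix a \emph{pace} $\lambda\in(0,1]$ and put $I_j(t)\equals\min\{c_j,\lambda(t-r_j)^+\}$. Job $J_j$ is \emph{late} at $t$ if $p_j(t)<I_j(t)$. A schedule is \emph{$(\lambda,\mu)$-efficient} if, whenever a prefix $K$ contains a job that is late at an integer $t$, there is an integer $u\in[0,t)$ with $W_K(u,t)\ge\mu(t-u)$.
\end{definition}

If a job of $K$ is late at $u$, we may apply the definition again at $u$ and add the two inequalities. No job is late at time $0$. So by decreasing $u$ we can always arrange that \emph{no job of $K$ is late at $u$}.

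\begin{lemma}\label{lem:test}
With EDF priorities, a $(\lambda,\mu)$-efficient schedule meets all deadlines if $c_j\le\lambda(d_j-r_j)$ for all $j$ and
\begin{equation}\label{eq:test}
\sum_{j:\,d_j\le d}v_j\bigl(c_j-I_j(u)\bigr)\le\mu(d-u)\qquad\text{for all integers }0\le u<d.
\end{equation}
These conditions hold if the job set is thread-feasible, $s\ge1/\lambda$ and $\mu\ge\lambda m$.
\end{lemma}
\begin{proof}
Suppose a job misses its deadline $d$, and let $K$ be the prefix of jobs with deadline at most $d$. That job is late at $d$. Hence there is an integer $u<d$ at which no job of $K$ is late, with $W_K(u,d)\ge\mu(d-u)$. By~\eqref{eq:test}, the work of $K$ that remains at $u$ is at most $\mu(d-u)$. So all of $K$ is complete at $d$, a contradiction. For the last claim, $s\ge1/\lambda$ gives $c_j\le\lambda e_j$ and
\begin{equation}\label{eq:scale}
c_j-I_j(u)\le\tfrac1s\bigl(e_j-(u-r_j)^+\bigr)^+ ,
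\end{equation}
and we apply~\eqref{eq:demand}.
\end{proof}

Gang EDF always runs the highest-priority active job, so its schedules are $(1/m,1)$-efficient. With Theorem~\ref{thm:neg}, this shows that its speedup factor is exactly $m$.

\subsection{Paced Gang Scheduler}
In the example above, the narrow jobs do harm because they finish too quickly to overlap. We slow them down.

\begin{definition}[Paced Gang FJP]
Fix $\lambda\in[1/2,1]$. At an instant $z$ of the slot $[t,t+1)$, an active job $J_j$ is \emph{eligible} if $p_j(z)<\lambda(t+1-r_j)$. \emph{Paced Gang FJP} applies Gang FJP to the eligible jobs.
\end{definition}

This scheduler is non-clairvoyant. Each active job receives a budget $\lambda$ per slot, and unused budget accumulates. Put $\mu_\lambda\equals m-(m-1)\lambda$. Since $\lambda\ge1/2$, we have $\mu_\lambda\le(m+1)/2$ and
\begin{equation}\label{eq:mix}
\lambda y+(1-\lambda)(m+1-y)\ge\mu_\lambda\qquad\text{for all }y\ge1.
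\end{equation}

The argument for sequential jobs follows the late job, because all processors are busy while it waits. A wide job, however, can wait while only one processor is busy. We therefore follow a set of jobs that leaves the platform underused.

\begin{lemma}\label{lem:paced}
For every FJP assignment, the Paced Gang schedule is $(\lambda,\mu_\lambda)$-efficient.
\end{lemma}
\begin{proof}
Fix a prefix $K$. Let $L(z)$ be the total width of the jobs of $K$ that are eligible and running at $z$. We use three facts.
\begin{itemize}
\item[(a)] Within a slot, the set of eligible jobs only shrinks.
\item[(b)] A job that is late at an integer $k$ is eligible throughout $[k-1,k)$.
\item[(c)] If $J_j\in K$ is eligible and not running at $z$, then $L(z)\ge m+1-v_j$.
\end{itemize}
The first two hold because releases are integers and $p_j$ is nondecreasing. The third holds because all jobs scanned before $J_j$ belong to $K$.

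Let a job of $K$ be late at the integer $t$. By (b) and (c), $L\ge1$ on $[t-1,t)$. If $L\ge(m+1)/2$ on this whole slot, take $u=t-1$. Otherwise, divide the slot into the finitely many intervals on which the eligible set is constant. Let $[a,b)$ be the last of them on which $L<(m+1)/2$. Let $H$ be the set of eligible jobs of $K$ that run in $[a,b)$, and let $y$ be their total width. Thus $1\le y<(m+1)/2$. Let $u$ be the largest integer at most $t-1$ at which some job $J_h\in H$ is not late. It exists because no job is late at $0$.

We claim that at each instant of $[u,t)$, either all jobs of $H$ are eligible and running, or $L\ge m+1-y$.
\begin{enumerate}
\item Every job of $H$ is late at $u+1,\dots,t-1$. It is therefore eligible on $[u,t-1)$ by (b), and it is eligible on $[t-1,b)$ by (a). Its width is at most $y$. So the claim on $[u,b)$ follows from (c).
\item On $[b,t)$ we have $L>y$, so some eligible job of $K\setminus H$ is running. By (a), this job was eligible and waiting in $[a,b)$. By (c), its width is at least $m+1-y$. The claim follows.
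\end{enumerate}
During $[u,t)$, job $J_h$ is eligible only while $p_h<I_h(t)$, and $p_h(u)\ge I_h(u)$. Hence it is eligible and running for a time at most $I_h(t)-I_h(u)\le\lambda(t-u)$. So $L\ge m+1-y$ on at least a fraction $1-\lambda$ of $[u,t)$, and $L\ge y$ on all of it. By~\eqref{eq:mix},
\[ W_K(u,t)\ge\bigl(\lambda y+(1-\lambda)(m+1-y)\bigr)(t-u)\ge\mu_\lambda(t-u).\qedhere \]
\end{proof}

\begin{theorem}\label{thm:main}
Paced Gang EDF with $\lambda=m/(2m-1)$ meets all deadlines of every thread-feasible set of rigid jobs with integer release times and deadlines, at every speed $s\ge2-1/m$.
\end{theorem}
\begin{proof}
Here $1/\lambda=2-1/m$ and $\mu_\lambda=\lambda m$. Apply Lemmas~\ref{lem:paced} and~\ref{lem:test}.
\end{proof}

We make three remarks. First, the proof counts only the execution of eligible jobs. The remaining processors may be given to ineligible jobs in any way, so the scheduler can be made work-conserving.

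Second, decreasing execution requirements preserves thread-feasibility and condition~\eqref{eq:test}. The guarantee thus survives early completions, although we do not claim that the scheduler is predictable.

Third, \eqref{eq:test} is a schedulability test. For example, consider sporadic tasks at speed $1$ with densities $\delta_i=C_i/D_i\le\lambda$. The windows of the jobs of $\tau_i$ are disjoint, so $\tau_i$ contributes at most $v_i\delta_i(d-u)$ to~\eqref{eq:test}. Paced Gang EDF therefore meets all deadlines if
\[ \sum_i v_i\delta_i\le m-(m-1)\lambda,\qquad\text{where }\lambda=\max\{1/2,\max_i\delta_i\}\le1 . \]
When $\max_i\delta_i\ge1/2$, this is the bound of~\cite{GFB} for sequential tasks, with each task counted $v_i$ times.

\subsection{Optimality}
Simultaneous execution of threads and ignorance of execution times each force the factor $2-1/m$ on their own. Theorem~\ref{thm:main} shows that together they cost no more. Part~(ii) below is the makespan lower bound of Shmoys, Wein and Williamson~\cite{SWW}. We include its proof because we reuse the construction.

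\begin{theorem}\label{thm:opt}
Let $1\le s<2-1/m$.
\begin{itemize}
\item[(i)] Some thread-feasible job set has no schedule that meets all deadlines at speed $s$.
\item[(ii)] Every deterministic non-clairvoyant scheduler misses a deadline of some feasible job set at speed $s$.
\end{itemize}
Hence the best speedup factor of a deterministic non-clairvoyant gang scheduler is exactly $2-1/m$.
\end{theorem}
\begin{proof}
(i) The jobs $(0,1,1,1)$ and $(0,m,1-1/m,1)$ are thread-feasible by McNaughton's rule. They cannot run together, so they need time $(2-1/m)/s>1$.

(ii) Choose $a$ with $s-1<a<1-1/m$. Release $N$ jobs of width $1$ with window $[0,1)$, and let none complete by time $a/s$. Let $q_j\le a$ be the amount of requirement of $J_j$ served by then. We have $\sum_jq_j\le ma<m-1$. Give requirement $1$ to a job with the least $q_j$, and requirement $q_j+\eta$ to every other job. This agrees with all that the scheduler has observed. For small $\eta>0$ the set is feasible by McNaughton's rule. By time $1$ the long job receives at most $ma/N+s-a$, which is less than $1$ for large $N$.
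\end{proof}

\subsection{Promoting Scheduler}\label{sec:promote}
Pacing may preempt a job in every slot. With slightly more speed, the number of scheduling events becomes independent of the time scale. In this subsection release times and deadlines are arbitrary reals.

Put $\lambda=m/(2m-1)$ and $\mu=\mu_\lambda=\lambda m$, and fix $0<\varepsilon<1/2$. Call $J_j$ \emph{wide} if $v_j\ge(m+1)/2$, and \emph{narrow} otherwise. Its \emph{lag} at $t\ge r_j$ is $\ell_j(t)\equals\lambda(t-r_j)-p_j(t)$.

\begin{definition}[Promoting Gang EDF]
An active wide job is always \emph{urgent}. A narrow job is not urgent at its release. While active, it becomes urgent when $\ell_j(t)$ reaches $\varepsilon(d_j-t)$, and ceases to be urgent when its lag returns to $0$. \emph{Promoting Gang EDF} is Gang EDF with one change: if the highest-priority urgent job is wide, it is scanned first.
\end{definition}

This scheduler is non-clairvoyant and work-conserving. It acts only at \emph{events}, namely releases, completions and changes of urgency.

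\begin{theorem}\label{thm:promote}
At speed $s=(2-1/m)\frac{1+2\varepsilon}{1-2\varepsilon}$, Promoting Gang EDF meets all deadlines of every thread-feasible job set, and each job causes $O(\varepsilon^{-1}\log\varepsilon^{-1})$ events.
\end{theorem}
\begin{proof}
We consider the schedule up to the first missed deadline, if there is one.

We first count events. Since $c_j\le\lambda(1-2\varepsilon)(d_j-r_j)$, an active job with $\ell_j(t)\le0$ satisfies $d_j-t>2\varepsilon(d_j-r_j)$. Let $t<t'$ be consecutive instants at which an active narrow job $J_j$ is released or ceases to be urgent. Its lag is $0$ at $t$, and equals $\varepsilon(d_j-z)$ at some $z\in(t,t')$. Lag grows at rate at most $1$, so $z-t\ge\varepsilon(d_j-z)$. Thus $d_j-t\ge(1+\varepsilon)(d_j-t')$. Consequently the job ceases to be urgent at most $\log_{1+\varepsilon}(1/(2\varepsilon))$ times before it completes. This proves the bound on events. In particular, the schedule is constant on the half-open intervals between consecutive events.

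Suppose now that $d$ is the first missed deadline, and let $K$ be the set of jobs with deadline at most $d$. The job that misses has positive lag at $d$, so it is urgent just before $d$. Let $u<d$ be the earliest time such that $K$ contains an urgent job at every instant of $[u,d)$. Put $\delta=\varepsilon(d-u)$. No job of $K$ is urgent just before $u$, so
\begin{equation}\label{eq:lag}
\ell_j(u)\le\delta\qquad\text{for every $J_j\in K$ that is active at }u.
\end{equation}
During $[u,d)$ any promoted job belongs to $K$, so the jobs of $K$ are scanned before all others. Let $L$ be the total width of the running jobs of $K$. Then $L\ge m+1-v_j$ whenever an active job $J_j\in K$ waits in $[u,d)$.

We prove by induction on the event times $t\in[u,d]$, with $d$ counted as an event time, that
\begin{equation}\label{eq:supply}
W_K(u,t)\ge\mu(t-u)-m\delta .
\end{equation}
This is clear for $t=u$. Let $t'<t$ be consecutive event times. If $L\ge(m+1)/2\ge\mu$ on $[t',t)$, then~\eqref{eq:supply} passes from $t'$ to $t$. Otherwise no job is promoted on $[t',t)$. The highest-priority urgent job $J_i\in K$ is then narrow, and $\ell_i(t)\ge0$. Put $a=\max\{u,r_i\}\le t'$. Job $J_i$ is active throughout $[a,t)$ and runs there for at most $\lambda(t-a)+(\ell_i(a))^+$. By~\eqref{eq:mix},
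\begin{align*}
W_K(a,t)&\ge(m+1-v_i)(t-a)-(m+1-2v_i)\bigl(\lambda(t-a)+(\ell_i(a))^+\bigr)\\
&\ge\mu(t-a)-m\,(\ell_i(a))^+ .
\end{align*}
If $a=u$, then~\eqref{eq:supply} follows from~\eqref{eq:lag}. If $a=r_i>u$, then $\ell_i(a)=0$, and we add~\eqref{eq:supply} for the earlier event time $a$.

Finally, put $u'=u-2\delta$. By~\eqref{eq:lag} and $\lambda\ge1/2$, each job of $K$ that is unfinished at $u$ has $p_j(u)\ge\lambda(u'-r_j)^+\ge(u'-r_j)^+/s$. By~\eqref{eq:demand}, the work of $K$ that remains at $u$ is at most
\[ m(d-u')/s=\mu(1-2\varepsilon)(d-u)\le\mu(d-u)-m\delta . \]
By~\eqref{eq:supply} all of it is done by time $d$, a contradiction.
\end{proof}

\subsection{Moldable Jobs}
A \emph{moldable} job has a requirement $e_j(v)$ for each permitted width $v$, and the scheduler fixes its width once. A set of moldable jobs is feasible if some choice of widths gives a feasible set of rigid jobs.

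\begin{corollary}\label{cor:mold}
Suppose the values $e_j(v)$ are known at release. Give each job a width that minimizes $v\,e_j(v)$ subject to $e_j(v)\le d_j-r_j$. Then Paced Gang EDF with $\lambda=1/2$ meets all deadlines of every feasible set of moldable jobs at speed $2\mathrm{e}/(\mathrm{e}-1)<3.17$.
\end{corollary}
\begin{proof}
Put $\rho=\mathrm{e}/(\mathrm{e}-1)$ and $s=2\rho$. Let $v_j,e_j$ be the chosen values. Clearly $c_j\le(d_j-r_j)/2$. Each area $v_je_j$ is at most the area of the job in a feasible schedule. So the jobs whose windows lie in an interval of length $z$ have total area at most $mz$.

Fix $u<d$ and put $h=d-u$. A job with $d_j\le d$ has $z_j\equals d-r_j\ge e_j$. Therefore
\[ c_j-I_j(u)=\tfrac1s\bigl(e_j-\rho(z_j-h)^+\bigr)^+\le\tfrac1s\,e_j\,\omega(z_j),\qquad\omega(z)\equals\bigl(1-\rho(1-h/z)^+\bigr)^+ . \]
The function $\omega$ is nonincreasing. Integrating the area bound over its level sets gives
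\[ \sum_{j:\,d_j\le d}v_je_j\,\omega(z_j)\le m\int_0^\infty\omega(z)\,dz=m\rho h\ln\frac{\rho}{\rho-1}=m\rho h . \]
The left side of~\eqref{eq:test} is thus at most $mh/2\le\mu_{1/2}h$. Apply Lemmas~\ref{lem:paced} and~\ref{lem:test}.
\end{proof}

\section{Predictability of Gang Scheduling}\label{sec:predict}
\subsection{Idling Paced Scheduler}
Suppose each job announces a worst-case requirement $\bar e_j\ge e_j$ at its release. Following~\cite{GB}, the \emph{Idling Paced} scheduler builds the Paced Gang schedule for the requirements $\bar e_j$, running eligible jobs only. Each job uses the time reserved for it until it completes, and the rest of its reservation is left idle.

\begin{corollary}\label{cor:idle}
The Idling Paced scheduler is predictable. With EDF priorities, $\lambda=m/(2m-1)$ and speed $2-1/m$, it meets all deadlines whenever the worst-case job set is thread-feasible. No scheduler has this guarantee at a lower speed.
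\end{corollary}
\begin{proof}
The reservations do not depend on the actual requirements, which gives predictability. The other statements are Theorems~\ref{thm:main} and~\ref{thm:opt}(i).
\end{proof}

\subsection{Golden Scheduler}
For sequential jobs, an FJP scheduler is predictable without knowing worst-case requirements and without keeping any history. We now determine the speed needed to retain these features for rigid jobs.

\begin{definition}[Memoryless scheduler]
For jobs of widths $v_1,\dots,v_n$, a vector of rates $(x_1,\dots,x_n)$ is \emph{packable} if there are sets $X_j\subseteq[0,1)$, each a finite union of intervals of total length $x_j$, such that $\sum_{j:\,z\in X_j}v_j\le m$ for every $z$. A \emph{memoryless scheduler} maps the list of widths of the active jobs, in priority order, to a packable vector. Each active job then progresses at its rate, that is, $p_j'(t)=x_j$.
\end{definition}

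Such a scheduler is non-clairvoyant. Gang FJP and Limited Gang FJP are memoryless, with rates in $\{0,1\}$. Fractional rates describe the limit of fast time-sharing; we return to finite quanta below.

\begin{definition}[Golden scheduler]
Let $g=(\sqrt5-1)/2$, so that $g+g^2=1$. Number the active jobs by decreasing priority and put $w_j=v_j/m$. Call $J_j$ \emph{small} if $w_j\le g$, and \emph{large} otherwise. Starting from $A_0=0$, set
\[ x_j=\begin{cases}
g\left(1-\dfrac{A_{j-1}}{1-w_j}\right)^+&\text{if $J_j$ is small},\\[2ex]
\dfrac{(g^2-A_{j-1})^+}{w_j}&\text{if $J_j$ is large},
\end{cases}
\qquad\qquad A_j=A_{j-1}+w_jx_j . \]
\end{definition}

Thus $A_j$ is the fraction of the platform used by the first $j$ jobs. Every rate is at most $g$.

\begin{lemma}\label{lem:pack}
The rates of the Golden scheduler are packable.
\end{lemma}
\begin{proof}
Delete the jobs of rate $0$; this changes no other rate. A large job of positive rate raises $A$ to $g^2$, so at most one large job remains. For a small job put $\xi_j=1-A_{j-1}/(1-w_j)$, so that $x_j=g\xi_j$.

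However $J_1,\dots,J_{j-1}$ have been placed in $[0,1)$, the set on which they occupy more than a fraction $1-w_j$ of the platform has measure at most $A_{j-1}/(1-w_j)$. Hence a small job $J_j$ fits beside them on a set of measure at least $\xi_j\ge x_j$. This proves the lemma if there is no large job. If $J_k$ is the large job, it remains to place $J_1,\dots,J_k$.

If $w_1+\dots+w_k\le1$, any placement works. Otherwise $k\ge2$. Let $\xi=\xi_i$ be the least of $\xi_1,\dots,\xi_{k-1}$, and put $A=A_{k-1}$. We have $A<g^2$ because $x_k>0$. Moreover,
\begin{align}
A&\ge g\xi\,(w_1+\dots+w_{k-1})\ge g\xi(1-w_k),\label{eq:A1}\\
A&\ge A_i=(1-w_i)(1-\xi)+w_i\,g\xi .\label{eq:A2}
\end{align}
Suppose $\xi\le g$. Then $g\xi\le1-\xi$, so the right side of~\eqref{eq:A2} is at least its value at $w_i=g$. That value is $g^2$, contrary to $A<g^2$. Hence $\xi>g$. Then $g\xi>1-\xi$, and~\eqref{eq:A2} gives $A\ge1-\xi$. Together with~\eqref{eq:A1},
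\[ A=gA+g^2A\ge g^2\xi(1-w_k)+g^2(1-\xi)=g^2-g^2\xi w_k . \]
That is, $x_k\le g^2\xi$. Reserve an interval of length $x_k$ for $J_k$, and place $J_1,\dots,J_{k-1}$ in order outside it. Job $J_j$ fits on a set of measure at least $\xi_j-x_k\ge(1-g^2)\xi_j=x_j$.
\end{proof}

\begin{theorem}\label{thm:golden}
The Golden scheduler is predictable for every FJP assignment. It meets all deadlines of every thread-feasible job set at speed $(3+\sqrt5)/2$ with EDF priorities, and at speed $3+\sqrt5$ with DM priorities.
\end{theorem}
\begin{proof}
\emph{Predictability.} The rate $x_j$ is a nonincreasing function of $A_{j-1}$, and $A_j\ge A_{j-1}$. Also, $A_j$ is a nondecreasing function of $A_{j-1}$. For a large job it equals $\max\{A_{j-1},g^2\}$. For a small job it is continuous with slopes $1$ and $1-gw_j/(1-w_j)$, and $gw_j\le g^2\le1-w_j$. Consequently, deleting jobs from the list never decreases the rate of a remaining job.

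Now decrease some execution requirements. Fix a time horizon and use induction on priority among the finitely many jobs released before it. Suppose that, up to the horizon, each job above $J_j$ is active in the new schedule only when it is active in the old one. Then the rate of $J_j$ is at least its old rate until it completes. So $J_j$ starts and completes no later than before.

\emph{Efficiency.} Put $\kappa_j=(g-w_j)^+/g^2$. Whenever $J_j$ is active,
\begin{equation}\label{eq:golden}
A_j\ge g^2+\kappa_j(g^2-x_j).
\end{equation}
For a large job this says $A_j\ge g^2$. For a small job, $A_{j-1}\ge(1-w_j)(1-x_j/g)$. Since $(1-w_j)/g-w_j=\kappa_j$, we get $A_j\ge1-w_j-\kappa_jx_j$. This is~\eqref{eq:golden}, because $1-w_j=g^2+\kappa_jg^2$.

Take the pace $\lambda=g^2$, and let a job $J_j$ of a prefix $K$ be late at $t$. It is active throughout $[r_j,t)$, with average rate less than $g^2$. Integrating~\eqref{eq:golden} gives $W_K(r_j,t)\ge mg^2(t-r_j)$. So the schedule is $(g^2,mg^2)$-efficient, and we may take $u=r_j$ in the definition. The statement for EDF follows from Lemma~\ref{lem:test}, as $1/g^2=(3+\sqrt5)/2$.

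\emph{DM priorities.} Let $s=2/g^2$ and suppose that $J_k$ misses its deadline $d$. Let $K$ consist of $J_k$ and all jobs of higher priority. Since $J_k$ is late at $d$, there is a time $u\le r_k$ at which no job of $K$ is late, with $W_K(u,d)\ge mg^2(d-u)$. The jobs of $K$ released before $d$ have deadlines at most $d+(d-r_k)\le2d-u$. By~\eqref{eq:scale} and~\eqref{eq:demand}, their remaining work at $u$ is at most $2m(d-u)/s=mg^2(d-u)$. So they are all complete at $d$, a contradiction.
\end{proof}

The scheduler can be run with a finite quantum $q$, where $1/q$ is an integer. At the start of each quantum, compute the rates and scale the packing of Lemma~\ref{lem:pack} to the quantum. If a job completes, leave the rest of its share of that quantum idle. At quantum boundaries, this allocation agrees with the fluid schedule of a job set in which each $c_j$ is increased by less than $q$. The induction above shows that decreasing requirements never moves a start or a completion to a later quantum.

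\subsection{Optimality among Memoryless Schedulers}
The next theorem shows that giving up predictability would not improve the constant for EDF.

\begin{theorem}\label{thm:goldenlb}
Let $1\le s<(3+\sqrt5)/2$. For all sufficiently large $m$, every memoryless scheduler with EDF priorities misses a deadline of some feasible job set at speed $s$.
\end{theorem}
\begin{proof}
Let $m>3$, and suppose that a memoryless scheduler meets all deadlines of all feasible sets at speed $s$. Its behavior is invariant under scaling of time, so we may use rational release times and deadlines.

Let $\Lambda_k$ be the list of $k\ge1$ jobs of width $1$ followed by one job of width $m$. Call $\Lambda_k$ \emph{solo} if at most one of its jobs of width $1$ receives a positive rate. In particular $\Lambda_1$ is solo. Let $f$ be the supremum of the rates given to jobs of width $1$ in solo lists. We bound $f$ from both sides.

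\emph{Lower bound on $f$.} Fix $0<a<1-1/m$ and use the construction of Theorem~\ref{thm:opt}(ii), with the additional job $(0,m,3,4)$. The set is feasible, since that job can run in $[1,4)$. As $s<3$, it is active and last in the list throughout $[0,1)$.

After time $a/s$, the $N-1$ short jobs have total remaining requirement $(N-1)\eta$. Whenever the list is some $\Lambda_k$ that is not solo, one of them progresses. Its rate is at least the least positive rate used in $\Lambda_1,\dots,\Lambda_N$, which does not depend on $\eta$. For fixed $N$, such instants therefore have total length $O(\eta)$. The long job meets its deadline, so
\[ 1\le ma/N+f\,(s-a)+O(\eta). \]
Let $\eta\to0$, then $N\to\infty$, then $a\to1-1/m$. We obtain
\begin{equation}\label{eq:flow}
f\ge\frac1{s-1+1/m}.
\end{equation}

\emph{Upper bound on $f$.} Take a solo list $\Lambda_k$ in which the job in position $i\le k$ has rate $x>0$. Put $b=3/m$. At time $0$, release one job of width $m$ and requirement $1-b$, and $k-1$ \emph{passive} jobs of width $1$ with very small requirements. Also release a chain of $M$ jobs of width $1$ at the times $l(1-b)/M$ for $l=0,\dots,M-1$, each with requirement $sx(1-b)/M$. Choose distinct deadlines in $[1,1+b]$ so that the wide job comes last and exactly $i-1$ passive jobs precede each chain job.

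For large $M$ the set is feasible. Run the wide job in $[0,1-b)$ and all other jobs in $[1-b,1)$. McNaughton's rule applies, because each of these has requirement at most $b$ and their total is less than $3=mb$.

Under our scheduler the list is $\Lambda_k$ throughout $[0,1-b)$. Indeed, the passive jobs have rate $0$, and each chain job completes exactly when the next is released. By packability the wide job has rate at most $1-x$ in this interval. It meets its deadline, so $1-b\le s\bigl((1-x)(1-b)+2b\bigr)$. Taking the supremum over $x$ gives
\begin{equation}\label{eq:fup}
f\le1-\frac1s+\frac6{m-3}.
\end{equation}

If~\eqref{eq:flow} and~\eqref{eq:fup} both hold for arbitrarily large $m$, then $s>1$ and $1/(s-1)+1/s\le1$. This means $s^2-3s+1\ge0$, so $s\ge(3+\sqrt5)/2$, a contradiction.
\end{proof}

\section{Exact Schedulability Test}\label{sec:exact}
Predictability was sought in~\cite{GB} because it reduces schedulability to one simulation. That argument carries over to our predictable schedulers. Index the tasks by decreasing priority. Put $P\equals\lcm\{T_1,\dots,T_n\}$ and $S_1\equals O_1$. For $i\ge2$, let $S_i$ be the first release time of $\tau_i$ that is at least $S_{i-1}$.

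\begin{corollary}\label{cor:exact}
Consider periodic rigid tasks with integer $O_i,D_i,T_i$ and $D_i\le T_i$, under the Idling Paced or the Golden scheduler with any FTP assignment. All deadlines are met for all admissible execution requirements if and only if, when every job uses its worst-case requirement, all jobs released before $S_n+P$ meet their deadlines.
\end{corollary}
\begin{proof}
The condition is clearly necessary. By predictability, it suffices to show that it excludes every deadline miss in the worst-case scenario. Under both schedulers, the progress of a job depends only on its own parameters and on the higher-priority jobs. The rules are also invariant under integer shifts of time.

We show by induction on $i$ that $\tau_1,\dots,\tau_i$ meet all deadlines, and that their schedule, including the progress of their current jobs, has period $P$ from $S_i$. The jobs of $\tau_i$ released before $S_i+P$ meet their deadlines by assumption. Consider a job of $\tau_i$ released at $r\ge S_i+P$ whose predecessors met their deadlines. They are complete at $r$ because $D_i\le T_i$. By the induction hypothesis, the higher-priority tasks behave after $r$ as they did after $r-P$. So this job is scheduled exactly like the one released at $r-P$, and it meets its deadline.
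\end{proof}

By Theorem~\ref{thm:golden}, the test for the Golden scheduler with DM priorities accepts every feasible system at speed $3+\sqrt5$. By Theorem~\ref{thm:neg}, the exact tests of~\cite{GB} reject some feasible system at every speed below $m$.

\section{Conclusion and Future Work}\label{sec:conclusion}
For deterministic non-clairvoyant schedulers with free preemption and migration, rigid parallel jobs need exactly the same speedup as sequential jobs, $2-1/m$. The factor $m$ of Gang EDF is removed by pacing. Predictability costs no speed in two settings. With known worst-case requirements, $2-1/m$ remains the optimal factor for thread-feasible workloads. For memoryless schedulers with EDF priorities, the optimal factor tends to $(3+\sqrt5)/2$ as $m\to\infty$, whether or not predictability is required.

Several questions remain. For deterministic predictable schedulers that are non-clairvoyant but may use memory and time-sharing, our results only place the optimal factor between $2-1/m$ and $(3+\sqrt5)/2$. An on-line scheduler that knows execution requirements might beat $2-1/m$ on feasible, rather than thread-feasible, workloads. Finally, we do not claim that our constants for DM priorities and for moldable jobs are optimal.

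\end{document}
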